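# Consistent Pricing in Deterministic Electricity Market Clearing Is PPAD-Complete, with a Sharp Distortion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavala, Kim, Anitescu, and Birge argue that deterministic clearing drives day-ahead prices away from expected real-time prices. The standard reply is that virtual bidders or better forecasts remove the gap. We determine how much of it can be removed in polynomial time, in an energy-only market with a DC network, finitely many scenarios, and real-time prices in $[0,V]$. Consistent prices always exist. If the real-time bids at each node are ordered like the day-ahead bids, one linear program gives forecasts and virtual positions that keep every distortion within $V/4$. For every constant $c<1/4$, reaching distortion $cV$ is PPAD-complete, even if it is required at only 51% of the firm suppliers. With at most one firm participant per node, we find the exact threshold as a function of the bids, and we show that a random schedule essentially attains the fraction one half when incremental bids are small. Stochastic clearing, in contrast, reaches consistent prices by linear programming.

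## 1. Introduction

Independent system operators (ISOs) clear day-ahead markets with a deterministic model that accepts bids in merit order. Deviations are settled later at real-time prices. The two markets are *price consistent* if each day-ahead price equals the expected real-time price at the same node. A difference between the two is a predictable premium that favors some participants over others.

Zavala et al. (2017) make this property the basis of their case for stochastic clearing. They bound the distortions of a stochastic formulation by the participants' incremental bids, and they give examples in which deterministic clearing produces much larger ones. Such examples leave an obvious objection open. A predictable premium attracts virtual bidders, who trade day-ahead and close their positions in real time. The ISO can also adjust its forecasts. If these corrections restore consistency, then consistency is no reason to change the clearing model.

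The corrections, however, change the day-ahead schedule, and the schedule changes the real-time prices that they are meant to match. We ask whether this feedback can be resolved efficiently, even with unlimited capital, no risk aversion, and full knowledge of the distribution.

### 1.1. Previous Work

Kaye et al. (1990) propose setting forward prices to expected spot prices. Pritchard et al. (2010) introduce the stochastic formulation that Zavala et al. (2017) extend. Morales et al. (2014) and Zhao et al. (2023) keep deterministic clearing and choose its forecasts by bilevel optimization.

The closest work is that of Morales and Pineda (2017). For a system with three technologies and no transmission limits, they show that a risk-neutral virtual bidder makes merit-order clearing price consistent, possibly at a loss of efficiency. Kazempour and Hobbs (2018) study equilibrium models with virtual bidders. Mather et al. (2017) and Capponi et al. (2025) give models in which the premium vanishes as virtual traders become numerous.

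On the other side, Bowden et al. (2009) document persistent premia, and Birge et al. (2018) document limits to arbitrage. Parsons et al. (2015) show that virtual bids can profit without improving the dispatch. Kohansal et al. (2020) identify congestion patterns under which a virtual bid widens the price gap. We know of no earlier result on the complexity of reaching consistency.

Our lower bounds use the class PPAD (Papadimitriou 1994) and the Pure-Circuit problem of Deligkas et al. (2022). Rubinstein (2016) shows, using error-correcting codes, that fixed points remain hard to find when a small unspecified fraction of the coordinates may be wrong. A recent preprint (OpenAI 2026) announces the analogous statement for generalized circuits. We need a fraction close to one half, and we obtain it without using either result.

### 1.2. Contributions of This Work

Consider a firm participant with day-ahead bid $\alpha$ and incremental bids $\Delta^+,\Delta^-$. We show that the distortion that deterministic clearing can guarantee efficiently is

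$$\tau=\frac{\alpha(V-\alpha)-\Delta^+\Delta^-}{V+\Delta^++\Delta^-}.$$

- Zero distortion is always possible, and finding it is in PPAD (Theorem 1).
- One linear program achieves $\tau$ if each node has at most one firm participant. It achieves $V/4$ with any number of them if their bids are ordered (Theorem 2).
- For fixed bids strictly inside $(0,V)$, it is PPAD-hard to achieve $(1-\varepsilon)\tau$ at a fraction $\frac12+\varepsilon$ of the firm suppliers (Theorem 4). This holds for all choices of forecasts, virtual positions, and dual solutions.
- With at most one firm participant per node, a random schedule achieves $(\Delta^++\Delta^-)/2$ at half of them in expectation (Theorem 3).
- When the incremental bids are below $\tau$, a smaller constant distortion is already PPAD-hard with four scenarios and a network of bounded degree (Theorem 5).

For $\alpha=V/2$ and $\Delta^\pm=\Delta$, we have $\tau=V/4-\Delta/2$. Thus, as suppliers become more flexible, the stochastic bound tends to zero while the deterministic threshold rises to a quarter of the price cap. The lower bounds are worst-case statements about networks with loops.

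Sections 2 and 3 present the market and the clearing formulations. Section 4 defines the metrics, Section 5 contains the results, and Section 6 evaluates the bounds. Section 7 concludes.

## 2. Market Setting

We use the setting of Zavala et al. (2017) with three changes. Real-time prices have a floor and a cap, incremental bids may be zero, and phase angles are restricted only through the line limits. All data are rational.

There is a finite, explicitly listed set $\Omega$ of scenarios with positive probabilities. The network has nodes $n\in\mathcal N$ and lines $\ell$ with susceptances $B_\ell>0$. The set $\mathcal F(\omega)$ consists of the flows $F$ that satisfy $|F_\ell|\le\bar F_\ell(\omega)$ and $F_\ell=B_\ell(\Theta_{snd(\ell)}-\Theta_{rec(\ell)})$ for some angles $\Theta$. We write $\mathrm{in}_n(F)$ for the net inflow at node $n$.

Participant $i$ is located at node $n(i)$. Its real-time injection $y_i$ lies in an interval $Y_i(\omega)$, which is $[0,\mathrm{cap}_i(\omega)]$ for a supplier and $[-\mathrm{cap}_i(\omega),0]$ for a consumer. Its day-ahead injection is $x_i$. It bids $\alpha_i$ day-ahead, $b_i=\alpha_i+\Delta_i^+$ for upward corrections, and $a_i=\alpha_i-\Delta_i^-$ for downward corrections, where

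$$0\le a_i\le\alpha_i\le b_i\le V.$$

Its correction cost is

$$C_i(x,y)=b_i(y-x)_+-a_i(x-y)_+=\max_{\mu\in[a_i,b_i]}\mu(y-x).$$

In real time, a shortage at any node costs $V$ per unit, and a surplus can be spilled at no cost.

We call a participant *firm* if $a_i<b_i$ and its capacity is positive in every scenario. Bids are *ordered* if, for firm participants at the same node, $\alpha_i<\alpha_j$ implies $a_i\le a_j$ and $b_i\le b_j$. This holds, for example, when incremental bids are a common percentage of the day-ahead bids.

We write $[P]_a^b$ for the projection of $P$ onto $[a,b]$, and $\mathrm{sat}(z)=[z]_{-1}^{1}$.

## 3. Clearing Formulations

### 3.1. Deterministic Formulation

For each participant, the ISO chooses a forecast between its smallest and largest capacity. This defines a day-ahead interval $X_i$ of the same form as $Y_i(\omega)$. The *conservative* forecasts are $X_i=\bigcap_\omega Y_i(\omega)$. Given net virtual supplies $v_n$ and a forecast $\mathcal F^{DA}$ of the feasible flows, the day-ahead problem is

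$$\min_{x_i\in X_i,\ f\in\mathcal F^{DA}}\ \sum_i\alpha_ix_i\quad\text{s.t.}\quad\sum_{i:n(i)=n}x_i+v_n+\mathrm{in}_n(f)=0\quad(\pi_n),\qquad n\in\mathcal N.\tag{1}$$

Every primal-dual solution obeys the merit-order rule

$$x_i=\max X_i\ \text{ if }\pi_{n(i)}>\alpha_i,\qquad x_i=\min X_i\ \text{ if }\pi_{n(i)}<\alpha_i.\tag{2}$$

The same is true if the virtual bids are price sensitive. Conversely, any pair $(x,\pi)$ with $x_i\in X_i$ that obeys (2) solves (1) for suitable virtual positions. To see this, let $f$ maximize $\sum_n\pi_n\mathrm{in}_n(f)$ and choose $v$ to balance the nodes.

Once $\omega$ is known, the real-time problem is

$$Q(x,\omega)=\min_{y_i\in Y_i(\omega),\ F\in\mathcal F(\omega)}\ \sum_iC_i(x_i,y_i)+V\sum_n(-e_n)_+,\qquad e_n=\sum_{i:n(i)=n}y_i+\mathrm{in}_n(F).$$

Since $V(-e)_+=\max_{0\le\Pi\le V}(-\Pi e)$, a vector $\Pi\in[0,V]^{\mathcal N}$ is a *real-time price vector*, meaning a dual solution, exactly when some feasible $(y,F)$ satisfies:

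- **(R1)** $y_i$ maximizes $\Pi_{n(i)}y-C_i(x_i,y)$ over $Y_i(\omega)$.
- **(R2)** $F$ maximizes the congestion rent $\sum_n\Pi_n\mathrm{in}_n(F)$ over $\mathcal F(\omega)$.
- **(R3)** $e_n\le0$ if $\Pi_n>0$, and $e_n\ge0$ if $\Pi_n<V$.

If $a_i=b_i$, then $x_i$ has no effect on these conditions.

**Definition 1 (Merit-Order Outcome).** A *merit-order outcome* consists of forecasts $X_i$, a schedule $x_i\in X_i$ and prices $\pi$ that obey (2), and a real-time price vector $\Pi(\omega)$ for $x$ in each scenario.

These are all the outcomes that deterministic clearing can produce through forecasts, virtual bids, and tie-breaking.

### 3.2. Stochastic Formulation

For given coefficients $t_i$, consider the linear program

$$\min_{x_i\in X_i}\ \sum_it_ix_i+\mathbb E[Q(x,\omega)].\tag{3}$$

By duality, it has a solution $x$ with real-time price vectors $\Pi(\omega)$ such that

$$(x_i,y_i(\cdot))\ \text{ maximizes }\ \mathbb E\big[\Pi_{n(i)}y_i-C_i(x_i,y_i)\big]-t_ix_i\quad\text{for each }i.\tag{4}$$

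With $t_i=\alpha_i$ and $X_i=\bigcup_\omega Y_i(\omega)$, problem (3) is stochastic clearing with a virtual bidder at every node. At the prices $\pi=\mathbb E[\Pi]$, the objective in (4) is the participant's expected profit. Stochastic clearing therefore supports its schedule with consistent prices.

The difference from (2) is visible in one identity. For $x\in Y_i(\omega)=[L,U]$,

$$\max_{y\in[L,U]}\{Py-C_i(x,y)\}=x\,[P]_{a_i}^{b_i}+(P-b_i)_+U-(a_i-P)_+L.\tag{5}$$

Stochastic clearing compares $\alpha_i$ with the mean of the *truncated* price $[\Pi]_{a_i}^{b_i}$, and this is an optimality condition. A consistent merit-order market compares $\alpha_i$ with the mean of $\Pi$ itself, which leads to a fixed-point problem.

## 4. Performance Metrics for Market Clearing

### 4.1. Pricing Consistency

**Definition 2 (Price Distortion).** The distortion at node $n$ is $\mathcal M_n=\pi_n-\mathbb E[\Pi_n(\omega)]$. We write $\mathcal M_{\max}=\max_n|\mathcal M_n|$.

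For bids $(a,\alpha,b)$, define

$$\tau=\frac{\alpha(V-\alpha)-(b-\alpha)(\alpha-a)}{V+b-a},\qquad q=\frac{2\alpha-a}{V+b-a}.$$

Then $0\le\tau\le V/4$, and direct calculation gives

$$qb=\alpha-\tau,\qquad qV+(1-q)a=\alpha+\tau.\tag{6}$$

### 4.2. Computational Effort

A PPAD-hard problem has no polynomial-time algorithm unless every problem in PPAD has one. That class includes the computation of Nash equilibria of two-player games.

An instance of *Pure-Circuit* has $d$ variables, each of which is the output of exactly one gate. Cycles are allowed. A solution assigns $0$, $1$, or $\bot$ to each variable, subject to two rules:

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each variable enters a bounded number of gates (Deligkas et al. 2022, Theorem 2.1 and Remark 2).

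## 5. Properties of Deterministic Clearing

We first show which distortions can be attained. We then show that a real-time market can evaluate circuits, construct suitable circuits, and derive the lower bounds.

### 5.1. Attainable Distortions

**Theorem 1.** *For every market and every choice of forecasts, there is a merit-order outcome with $\mathcal M_{\max}=0$. Finding one is in PPAD.*

*Proof.* Eliminate the angles and write the flow equations as $AF=0$. The basic dual solutions of the linear program in (R2) are linear in $\Pi$. By Cramer's rule, we can compute a number $M$ of polynomial bit length that strictly exceeds their entries in absolute value for all $\Pi\in[0,V]^{\mathcal N}$. Condition (R2) is then equivalent to maximizing the rent minus $M\|AF\|_1$ subject to the line limits alone.

Give each variable an interval and a coefficient as follows. All variables except $x$ have one copy per scenario.

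| Variable | Interval | Coefficient |
|---|---|---|
| $x_i$ | $X_i$ | $\mathbb E[\Pi_{n(i)}]-\alpha_i$ |
| $y_i$ | $Y_i(\omega)$ | $\Pi_{n(i)}-\mu_i$ |
| $\mu_i$ | $[a_i,b_i]$ | $y_i-x_i$ |
| $\Pi_n$ | $[0,V]$ | $-e_n$ |
| $F_\ell$ | $[-\bar F_\ell(\omega),\bar F_\ell(\omega)]$ | $\Pi_{rec(\ell)}-\Pi_{snd(\ell)}-(A^\top\lambda)_\ell$ |
| $\lambda_k$ | $[-M,M]$ | $(AF)_k$ |

Consider the map that adds each coefficient to its variable and projects the result onto the interval. By Brouwer's theorem it has a fixed point. At a fixed point, each variable maximizes its product with its coefficient. The pairs $(y_i,\mu_i)$ and $(F,\lambda)$ are then saddle points, which gives (R1) and (R2). The row for $\Pi$ gives (R3), and the row for $x$ gives (2) with $\pi=\mathbb E[\Pi]$.

The map uses only addition, maximum, minimum, and multiplication by rational constants. Finding an exact fixed point of such a map is in PPAD (Etessami and Yannakakis 2010). ∎

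**Theorem 2.** *With conservative forecasts, one linear program of the form (3) yields a merit-order outcome with the following guarantee.*

*(i) If each node has at most one firm participant, then $|\mathcal M_{n(i)}|\le\tau_i$ for every firm $i$, where $\tau_i$ is the value of $\tau$ for its bids. The distortion is zero at all other nodes.*

*(ii) If bids are ordered, then $\mathcal M_{\max}\le V/4$.*

*Proof.* For firm $i$, set $t_i=a_i+q_i(b_i-a_i)$, with $q_i$ chosen below. For the other participants, set $t_i=\alpha_i$. Solve (3). For firm $i$, let

$$\phi_i(P)=\Big[\frac{P-a_i}{b_i-a_i}\Big]_0^1,\qquad r_i=\mathbb E[\phi_i(\Pi_{n(i)})].$$

By (4) and (5), $x_i$ maximizes $(r_i-q_i)x$ over $X_i$. For $P\in[0,V]$, we have

$$b_i\phi_i(P)\le P\le a_i+(V-a_i)\phi_i(P),$$

as one checks at $P=0,a_i,b_i,V$. Taking expectations gives

$$x_i>\min X_i\ \Rightarrow\ \mathbb E[\Pi_{n(i)}]\ge q_ib_i,\qquad x_i<\max X_i\ \Rightarrow\ \mathbb E[\Pi_{n(i)}]\le a_i+q_i(V-a_i).\tag{7}$$

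Among the firm participants at $n$, let $\underline\pi_n$ be the largest $\alpha_i$ with $x_i>\min X_i$, and let $\overline\pi_n$ be the smallest $\alpha_i$ with $x_i<\max X_i$. If there is no such participant, use $-\infty$ and $+\infty$, respectively. Every $\pi_n\in[\underline\pi_n,\overline\pi_n]$ satisfies (2) for the firm participants. We take $\pi_n$ to be the projection of $\mathbb E[\Pi_n]$ onto this interval, which we now show is nonempty.

In case (i), the interval is clearly nonempty. Let $q_i$ be the value of $q$ for the bids of $i$. The bound follows from (6) and (7).

In case (ii), let $q_i=\alpha_i/V$. If the interval were empty, there would be firm participants $i,j$ at the node with $\alpha_i<\alpha_j$, $x_i<\max X_i$, and $x_j>\min X_j$. Then $r_i\le q_i<q_j\le r_j$. This is impossible, because ordered bids give $\phi_i\ge\phi_j$. The bound follows from (7), since

$$q_ib_i\ge\frac{\alpha_i^2}{V}\ge\alpha_i-\frac V4,\qquad a_i+q_i(V-a_i)=\alpha_i+\frac{a_i(V-\alpha_i)}V\le\alpha_i+\frac V4.$$

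Finally, a participant that is not firm has $X_i=\{0\}$ or $a_i=b_i$. We can reset its schedule according to (2) without changing the real-time prices. ∎

A much smaller distortion can be reached at half of the firm participants, without optimizing the schedule at all.

**Theorem 3.** *Assume that each node has at most one firm participant. With conservative forecasts, a randomized polynomial-time procedure yields a merit-order outcome in which each firm $i$ has $|\mathcal M_{n(i)}|\le(b_i-a_i)/2$ with probability at least $1/2$.*

*Proof.* Place each firm $x_i$ at an endpoint of $X_i$ by an independent fair coin. In each scenario, select the real-time price vector of least Euclidean norm, which is a convex quadratic program. Set $\pi$ and the remaining schedules as in the proof of Theorem 2.

Fix $i$, let $n=n(i)$, and condition on the other coins. In a given scenario, let $\Pi^-$ and $\Pi^+$ be the selected vectors when $x_i$ is at its lower and upper endpoint. They maximize two concave dual functions. By (5), these functions differ by a multiple of $[\Pi_n]_{a_i}^{b_i}$.

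If $\Pi^-_n>b_i$, the two functions differ by a constant near $\Pi^-$. Hence $\Pi^-$ maximizes both, and their sets of maximizers agree near it. By convexity, $\Pi^-$ is the least-norm point of both sets, so $\Pi^+=\Pi^-$. The same argument applies if $\Pi_n^+<a_i$. In every case, $\Pi_n^--\Pi_n^+\le b_i-a_i$.

The two possible absolute distortions are $(\mathbb E[\Pi_n^-]-\alpha_i)_+$ and $(\alpha_i-\mathbb E[\Pi_n^+])_+$. At least one of them is at most $(b_i-a_i)/2$. ∎

### 5.2. Network Constraints as Circuits

For the rest of Section 5, fix rational numbers

$$0<a\le\alpha\le b<V,\qquad a<b.\tag{8}$$

Then $\tau>0$ and $0<q<1$. We call a market *uniform* if it has the following properties. Its line capacities are deterministic. Its firm participants are suppliers at distinct nodes, with bids $(a,\alpha,b)$ and capacity one in every scenario. All other participants have zero incremental bids.

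In a uniform market, every forecast gives a firm supplier $k$ the interval $X_k=[0,1]$. We write $z_k=2x_k-1$.

A *circuit* is an acyclic arrangement of gates $\mathrm{sat}(w_0+\sum_jw_jo_j)$, where the $o_j$ are inputs in $[-1,1]$ or values of earlier gates. Given a set of suppliers, a *pattern* $(\mathcal R,\Phi)$ consists of a subset $\mathcal R$ of *read* suppliers and a circuit $\Phi$. The circuit has one input for each $k\in\mathcal R$ and one output $\Phi_k$ for each $k\notin\mathcal R$.

**Lemma 1.** *Given a set of suppliers, $S$ patterns, and $\kappa\in(0,1]$, one can build a uniform market with these firm suppliers in time polynomial in the input size and $1/\kappa$. Each pattern has a high scenario of probability $q/S$ and a low scenario of probability $(1-q)/S$.*

*In every merit-order outcome and each scenario of a pattern $(\mathcal R,\Phi)$, there is a vector $\hat z\in[-1,1]^{\mathcal R}$ with $|\hat z_k-z_k|\le\kappa$ for which the following holds. The price at a read supplier lies in $[a,b]$. The price at any other supplier $k$ is*

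$$b+(V-b)\frac{1+\Phi_k(\hat z)}2\ \text{ in the high scenario},\qquad a\,\frac{1+\Phi_k(\hat z)}2\ \text{ in the low scenario}.$$

The construction uses the familiar fact that the price at a node with uncongested lines is a weighted average of the neighboring prices.

*Proof.* **Construction.** Rewrite each circuit so that its inputs are $-\hat z_k$, and every gate is either the constant $1$ or has the form $\mathrm{sat}(-\sum_jw_jo_j)$ with all $w_j>0$. Constant gates and inverters $\mathrm{sat}(-o)$ suffice for this. We also arrange that the output gates are distinct and feed no other gate.

Each scenario receives its own copy of its circuit. The lines of a copy are always present, but the participants added for it have zero capacity in all other scenarios. The input or output for supplier $k$ is placed at that supplier's node. Every other gate receives a new node. We call all these nodes *terminals*.

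Within a scenario, each terminal $m$ of its copy has a range $[l_m,h_m]$:

- $[a,b]$ at a read supplier;
- $[b,V]$ at an unread supplier in a high scenario;
- $[0,a]$ at an unread supplier in a low scenario;
- $[0,V]$ at any other gate.

Let $c_m$ and $r_m$ be the midpoint and half-width of the range. The terminal represents the value $o_m=(\Pi_m-c_m)/r_m$.

For each nonconstant gate $m$, add a node called its *junction*. Connect the junction to $m$ with susceptance $G_m=1$, and to each input $j$ of the gate with susceptance $G_j=w_jr_m/r_j$. Each of these lines has capacity three times its susceptance. Let $B=1+\sum_jG_j$, where the sum is over the inputs. Also connect each input $j$ to $m$ by a *tie* of susceptance one and capacity $\zeta$.

Let $\Gamma\ge1$ bound the total susceptance of the lines at any terminal. Set

$$R=\lceil4/\kappa\rceil,\qquad\eta_m=R^{-1}(8\Gamma)^{-\mathrm{depth}(m)},\qquad\zeta=\min_m\eta_m/(8\Gamma).$$

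Here depth is the length of a longest circuit path ending at $m$, and the minimum is over all copies. Add the following participants.

- At a read supplier, add $R$ consumers of capacity $1/R$, with bids $b-(b-a)t/R$ for $t=1,\dots,R$.
- At a gate $m$, add a consumer bidding $l_m$ and a supplier bidding $h_m$, each of capacity $2\eta_m$. Also add a *load*, which is a consumer bidding $V$. Its capacity is $1+\eta_m$ at a firm supplier's node in a high scenario, and $\eta_m$ otherwise.
- At the junction of $m$, add a supplier of capacity $2\eta_mB$ bidding $(c_m+\sum_jG_jc_j)/B$.

Now fix a scenario and a solution of (R1)–(R3).

**Junction prices.** Consider any junction, including those of other copies. Let $I$ be its total outflow and $y$ the output of its supplier. Because of the ties, the angles of its neighbors differ by at most $2\zeta$. The flow to a neighbor $j$ is therefore within $2\zeta G_j$ of $G_jI/B$.

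If a line is saturated away from the junction, then $I\ge(3-2\zeta)B>y$, and (R3) makes the junction price $V$. If a line is saturated toward the junction, then $I<0$, and the price is $0$.

Raising the angle of the junction changes the rent at the rate $\sum_jG_j(\Pi_j-\Pi_{\mathrm{junc}})$, where the sum is over all its neighbors. If this rate were positive, (R2) would require a line saturated outward. Then $\Pi_{\mathrm{junc}}=V$, and the rate could not be positive. A negative rate is excluded in the same way. Thus the junction price is the susceptance-weighted average of the neighboring prices.

It follows from (R3) that $I\ge y$ if some neighbor has a positive price, and that $I\le y$ if some neighbor has a price below $V$.

**Inflows.** Let $m$ be a terminal of the active copy. Put $\lambda_m=y/B\in[0,2\eta_m]$ for its own junction, and $\lambda_m=0$ if it has none. The junction suppliers of the gates that read $m$ send it a total share between $0$ and $2\Gamma\cdot\eta_m/(8\Gamma)=\eta_m/4$. The junction suppliers of other copies produce nothing. The ties and the angle differences contribute at most $2\zeta\Gamma\le\eta_m/4$ in absolute value. Hence

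$$\Pi_m>0\ \Rightarrow\ \mathrm{in}_m\ge\lambda_m-\eta_m/2,\qquad\Pi_m<V\ \Rightarrow\ \mathrm{in}_m\le\lambda_m+\eta_m/2.\tag{9}$$

**Read suppliers.** Here $\eta_m=1/R$ and $\lambda_m=0$. A price above $b$ gives output one and no demand. A price below $a$ gives demand one and no output. Both contradict (R3) and (9). So the price $\Pi$ lies in $[a,b]$, and the node is balanced.

Let $\hat x=(b-\Pi)/(b-a)$. The demand lies in $[\hat x-1/R,\hat x]$, so $|y_k-\hat x|\le2/R$. By (R1), $y_k\le x_k$ if $\hat x>0$, and $y_k\ge x_k$ if $\hat x<1$. Therefore $|\hat x-x_k|\le2/R$. The terminal represents $-\hat z_k$, where $\hat z_k=2\hat x-1$ is within $\kappa$ of $z_k$.

**Gates.** At a gate $m$, consider the net injection of the load together with the firm supplier, if one is present. By (R1) and the choice of ranges, it is at least $-\eta_m$ when $\Pi_m>l_m$, and at most $-\eta_m$ when $\Pi_m<h_m$.

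If $\Pi_m>h_m$, then (9) gives $e_m\ge-\eta_m+2\eta_m-\eta_m/2>0$. If $\Pi_m<l_m$, it gives $e_m\le-3\eta_m+5\eta_m/2<0$. Both contradict (R3), so $o_m\in[-1,1]$. In the same way,

$$o_m>-1\ \Rightarrow\ 0\ge e_m\ge\lambda_m-3\eta_m/2,\qquad o_m<1\ \Rightarrow\ 0\le e_m\le\lambda_m-\eta_m/2.$$

Thus $\lambda_m=2\eta_m$ forces $o_m=-1$, and $\lambda_m=0$ forces $o_m=1$. In particular, constant gates have the value one.

For a nonconstant gate, the junction price exceeds the bid of the junction supplier by

$$\frac{r_m}{B}\Big(o_m+\sum_jw_jo_j\Big).$$

If this quantity is positive, then $\lambda_m=2\eta_m$ and $o_m=-1$. If it is negative, then $\lambda_m=0$ and $o_m=1$. In every case, $o_m=\mathrm{sat}(-\sum_jw_jo_j)$. Induction on depth completes the proof. ∎

By (6), Lemma 1 has the following consequence.

> $(\ast)$ If a supplier is unread in a pattern, and its output equals $\sigma\in\{-1,1\}$ in both scenarios of that pattern, then its expected price conditional on the pattern is $\alpha+\sigma\tau$.

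### 5.3. Hard Circuits

Take a Pure-Circuit instance with $d$ variables. For $v\in\mathbb R^d$, put $\bar v_k=\mathrm{sat}(2v_k)$. Define $g:\mathbb R^d\to[-1,1]^d$ by assigning

- $\mathrm{sat}(-1-\bar v_k-\bar v_{k'})$ to the output of a NOR gate with inputs $k,k'$;
- $\mathrm{sat}(2\bar v_k+1)$ and $\mathrm{sat}(2\bar v_k-1)$ to the outputs of a PURIFY gate with input $k$.

Call $v$ *solving* if, for every $k$, $g_k(v)=1$ implies $v_k\ge\frac12$ and $g_k(v)=-1$ implies $v_k\le-\frac12$. Read $v_k\ge\frac12$ as $1$, read $v_k\le-\frac12$ as $0$, and read other values as $\bot$. A solving point then satisfies every gate. For PURIFY, note that the first formula equals $1$ when $\bar v_k\ge0$ and the second equals $-1$ when $\bar v_k\le0$. If $v$ is not solving, then $\|g(v)-v\|_2>\frac12$.

We now build a circuit whose output is almost a sign vector and is almost uncorrelated with its input, except at inputs that reveal a solution.

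**Lemma 2.** *Fix $\delta>0$. From a Pure-Circuit instance one can build, in polynomial time, a circuit $W:[-1,1]^K\to[-1,1]^K$ of constant depth with polynomially bounded weights. For every rational $u\in[-1,1]^K$, at least one of the following holds.*

*(a) Evaluating $W(u)$ produces a solving point.*

*(b) There is a vector $\sigma\in\{-1,1\}^K$ with $|\mathrm{avg}_j\,u_j\sigma_j|\le\delta$, and $W_j(u)=\sigma_j$ for all but at most $\delta K$ indices.*

*Proof.* Duplicate the instance if necessary, so that $d$ is even. Let $T$ be a large integer constant, fixed at the end.

**Step 1: test vectors.** In polynomial time we can list a sample space of four-wise independent unbiased vectors in $\{-1,1\}^d$ (Alon et al. 1986). The inner product of such a vector with a unit vector has mean zero, variance one, and fourth moment at most three. Its third absolute moment is therefore at most $\sqrt3$.

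Form the sum of each ordered $T^2$-tuple from this space and divide it by $T$. Call the resulting vectors $\xi_1,\dots,\xi_N$. Their number is polynomial in $d$. For any unit vector, the inner products $Z_j$ with the $\xi_j$ satisfy $\mathrm{avg}\,Z_j^2=1$ and $\mathrm{avg}\,Z_j^4\le3$. Hölder's inequality then gives $\mathrm{avg}\,|Z_j|\ge1/\sqrt3$.

By the Berry–Esseen theorem, whose absolute constant is below one, the distribution function of the $Z_j$ is within $\sqrt3/T$ of the standard normal one. Hence $|Z_j|<1/T$ for a fraction of at most $(0.8+2\sqrt3)/T\le5/T$ of the indices.

**Step 2: correlation at most 0.83.** Let $J$ rotate each consecutive pair of coordinates by a right angle. For $u\in[-1,1]^N$, define

$$v=100d\cdot\mathrm{avg}_j\,u_j\xi_j,\qquad h=J(g(v)-v),\qquad W^1_j(u)=\mathrm{sat}\big(2T\langle\xi_j,h\rangle\big).$$

This is a circuit of depth three. Suppose that $v$ is not solving, so that $\|h\|_2>\frac12$. Put $Z_j=\langle\xi_j,h\rangle/\|h\|_2$, and let $\sigma_j$ be its sign, with $\sigma_j=1$ at zero. Then $W_j^1(u)=\sigma_j$ whenever $|Z_j|\ge1/T$.

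Since $h$ is orthogonal to $g(v)-v$, we have $\langle h,v\rangle=\langle h,g(v)\rangle$. Therefore

$$|\mathrm{avg}\,u_jZ_j|=\frac{|\langle h,g(v)\rangle|}{100d\,\|h\|_2}\le0.01.$$

By the Cauchy–Schwarz inequality,

$$|\mathrm{avg}\,u_j\sigma_j|\le\mathrm{avg}\,|\sigma_j-Z_j/2|+0.005\le\big(5/4-1/\sqrt3\big)^{1/2}+0.005<0.83.$$

**Step 3: products.** We reduce the correlation by multiplying signs, in the spirit of XOR lemmas. For $y,w\in[-1,1]$, let

$$y\odot w=|y+w|-1=\mathrm{sat}(y+w-1)+\mathrm{sat}(-y-w-1)+1.$$

This value lies in $[-1,1]$, and it equals $yw$ when either argument is $\pm1$.

We construct circuits $W^r$ on $N^r$ coordinates with the following property. If no point $v$ formed during the evaluation is solving, then some sign vector $\sigma$ satisfies $|\mathrm{avg}\,u\sigma|\le0.9^r$ and agrees with $W^r(u)$ outside a fraction $5r/T$ of the coordinates. Step 2 is the case $r=1$.

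Split an input of length $N^{r+1}$ into blocks $u^1,\dots,u^N$ of length $N^r$. Define

$$c_\beta=\mathrm{sat}\Big(0.9^{-r}\,\mathrm{avg}_j\ u^\beta_j\odot W^r_j(u^\beta)\Big),\qquad W^{r+1}_{\beta j}(u)=W^1_\beta(c)\odot W^r_j(u^\beta).$$

Suppose that no solving point occurs. Let $\sigma^\beta$ be the sign vector for block $\beta$, and put $c^*_\beta=0.9^{-r}\mathrm{avg}_j\,u_j^\beta\sigma_j^\beta$. Then $c_\beta^*\in[-1,1]$, and for large $T$,

$$|c_\beta-c^*_\beta|\le0.9^{-r}\cdot10r/T\le0.07.$$

Let $\sigma'$ be the sign vector that Step 2 gives for the input $c$, and set $\sigma_{\beta j}=\sigma'_\beta\sigma_j^\beta$. Then

$$|\mathrm{avg}\,u\sigma|=0.9^r\,|\mathrm{avg}_\beta\,c^*_\beta\sigma'_\beta|\le0.9^r(0.83+0.07)=0.9^{r+1}.$$

Moreover, $W^{r+1}(u)$ agrees with $\sigma$ outside a fraction $5/T+5r/T$ of the coordinates. This completes the induction.

Choose $r$ with $0.9^r\le\delta$. Then choose $T$ with $5r/T\le\delta$ and $0.9^{-r}\cdot10r/T\le0.07$. Both are constants, and $W=W^r$ has the required properties. ∎

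### 5.4. Unattainable Distortions

We now prove the main result. A supplier's price stays in $[a,b]$ whenever the supplier is read. To reach the full distortion $\tau$, we therefore read each supplier only rarely.

**Theorem 4.** *Fix bids satisfying (8) and $\varepsilon\in(0,\frac12)$. Given a uniform market, it is PPAD-complete to find a merit-order outcome in which at least a fraction $\frac12+\varepsilon$ of the firm suppliers have absolute distortion at most $(1-\varepsilon)\tau$ at their nodes.*

*Proof.* Membership follows from Theorem 1. For hardness, fix a positive rational $\delta\le\varepsilon\tau/(4V)$ and take $W$ from Lemma 2. Its depth and weights give a polynomial bound $\Lambda\ge1$ on its Lipschitz constant in the maximum norm. Let $\kappa=1/(4\Lambda)$, and choose a prime $p\ge K/(\delta\kappa^2)$ of polynomial size.

Create suppliers $(j,s,t)$ for $j=1,\dots,K$ and $s,t\in\mathbb Z_p$. Those with the same $j$ form *group* $j$. For each $(\beta,\gamma)\in\mathbb Z_p^2$, create a pattern that reads the suppliers $(j,s,\beta s+\gamma)$ for all $j$ and $s$. Its circuit computes

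$$\hat u_j=\mathrm{avg}_s\,\hat z_{j,s,\beta s+\gamma},$$

and gives every unread supplier of group $j$ the output $\mathrm{sat}(2W_j(\hat u))$. Apply Lemma 1.

Take any merit-order outcome, and let $u_j$ be the average of $z$ over group $j$. If case (a) of Lemma 2 holds for $u$, we obtain a Pure-Circuit solution in polynomial time. It remains to show that in case (b) the outcome fails the requirement of the theorem.

For a random pattern, the values $\beta s+\gamma$ are uniform and pairwise independent. Hence $\mathrm{avg}_s\,z_{j,s,\beta s+\gamma}$ has mean $u_j$ and variance at most $1/p$. By Chebyshev's inequality, all $K$ of these averages are within $\kappa$ of their means, except for a fraction $K/(p\kappa^2)\le\delta$ of the patterns.

In both scenarios of every other pattern, $\|\hat u-u\|_\infty\le2\kappa$, and so $\|W(\hat u)-W(u)\|_\infty\le\frac12$. Each group with $W_j(u)=\sigma_j$ then receives the output $\sigma_j$.

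Consider a supplier in such a group. It is read in a fraction $1/p\le\delta$ of the patterns. By $(\ast)$, the price $\Pi$ at its node satisfies

$$\big|\mathbb E[\Pi]-(\alpha+\sigma_j\tau)\big|\le2\delta V.$$

Suppose that its own value $z$ differs from $\sigma_j$. If $\sigma_j=1$, then $x<1$, and (2) gives $\pi\le\alpha$. If $\sigma_j=-1$, then $x>0$, and (2) gives $\pi\ge\alpha$. In both cases its absolute distortion is at least $\tau-2\delta V>(1-\varepsilon)\tau$.

The fraction of group $j$ with $z\ne\sigma_j$ is at least $(1-u_j\sigma_j)/2$. Average over the groups and discard those with $W_j(u)\ne\sigma_j$. The fraction of suppliers with absolute distortion above $(1-\varepsilon)\tau$ is then at least

$$\frac{1-\delta}2-\delta>\frac12-\varepsilon.$$

This proves the theorem. ∎

Theorems 2 and 3 apply to uniform markets, and they show that both constants in Theorem 4 are sharp. Distortion $\tau$ can be reached at every node. If $(b-a)/2\le(1-\varepsilon)\tau$, repeating the random schedule reaches $(1-\varepsilon)\tau$ at a fraction $\frac12-\varepsilon$ of the suppliers with high probability. Taking $\alpha=V/2$ and small incremental bids shows that $V/4$ is the exact threshold for markets with ordered bids.

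**Corollary 1.** *Fix bids and $\varepsilon$ as in Theorem 4. Consider a deterministic process that knows the market, sets forecasts and virtual positions on successive days, and clears both markets for every scenario, all in polynomial total time. Unless every problem in PPAD has a polynomial-time algorithm, there is a uniform market in which, on every day, more than a fraction $\frac12-\varepsilon$ of the firm suppliers have absolute distortion above $(1-\varepsilon)\tau$.*

*Proof.* Each day produces a merit-order outcome. If the claim failed, we could simulate the process and check each day's distortions. This would solve the problem of Theorem 4 in polynomial time. ∎

Hardness does not depend on having many scenarios or data that grow with the instance.

**Theorem 5.** *Fix bids satisfying (8), and assume that $\Delta=\max\{b-\alpha,\alpha-a\}<\tau$. It is PPAD-complete to find a merit-order outcome with $\mathcal M_{\max}<(\tau-\Delta)/2$. This holds for uniform markets with four scenarios, a network of bounded degree, and numerical data from a fixed finite set.*

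*Proof.* Membership follows from Theorem 1. For hardness, take a Pure-Circuit instance in which each variable enters a bounded number of gates. Create suppliers $k$ and $k'$ for each variable. The first pattern reads the unprimed suppliers and gives $k'$ the output $\mathrm{sat}(2g_k(\hat z))$. The second reads the primed suppliers and gives $k$ the output $\mathrm{sat}(2\hat z_{k'})$.

Apply Lemma 1 with $\kappa=1/8$, using a separate constant gate or inverter wherever one is needed. The depth, the degrees, and $\Gamma$ are then bounded by constants, and the data come from a fixed finite set.

Suppose that a supplier receives the output $1$ in both scenarios in which it is unread. By $(\ast)$, its expected price is at least

$$\frac{\alpha+\tau}2+\frac a2\ge\alpha+\frac{\tau-\Delta}2.$$

The distortion bound then forces $\pi>\alpha$, so $z=1$. Symmetrically, the output $-1$ forces $z=-1$.

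Let $v$ collect the values $z_k$ of the unprimed suppliers. The map $g$ is $4$-Lipschitz in the maximum norm. If $g_k(v)=\pm1$, then $k'$ receives this value as its output, so $z_{k'}=g_k(v)$. In turn, $k$ receives the same output, so $v_k=g_k(v)$. Hence $v$ is solving. ∎

## 6. Numerical Illustration

Table 1 evaluates the bounds for $V=1000$ \$/MWh and incremental bids equal to 10% of the day-ahead bid, as in the case studies of Zavala et al. (2017). The entries are worst-case bounds, not simulation results.

**Table 1.** Distortion at a firm supplier's node, in \$/MWh.

| Bid $\alpha$ | Stochastic bound $\Delta$ | Deterministic threshold $\tau$ | Hardness level with four scenarios |
|---:|---:|---:|---:|
| 10 | 1 | 9.9 | 4.4 |
| 100 | 10 | 88.1 | 39.1 |
| 200 | 20 | 153.5 | 66.7 |
| 500 | 50 | 225.0 | 87.5 |

When a supplier bids far below the cap, the deterministic threshold is nearly as large as its bid.

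## 7. Conclusions and Future Work

Virtual positions that make deterministic clearing price consistent always exist, but finding them is PPAD-complete. For markets with ordered bids, the best worst-case guarantee available in polynomial time is one quarter of the real-time price range, unless PPAD is tractable. The obstacle is the merit-order rule (2), so forecast tuning does not remove it. Stochastic clearing avoids it by scheduling against the truncated price in (5).

Several questions remain. Our hard networks are built from loops, and we have not determined the threshold for radial networks or for realistic grids. The upper bound is open for bids that are not ordered. We measure the distortion for a given day-ahead outcome, so distortions of opposite sign may still cancel across days. Finally, co-optimized reserves and self-scheduling both relax (2). It would be useful to know the smallest such change that makes consistent pricing tractable.
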